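\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\V}{\mathcal V}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\relu}{\mathrm{ReLU}}
\DeclareMathOperator{\lcm}{lcm}
\DeclareMathOperator{\sgn}{sgn}

\title{Equivariant Layers of Every Degree for Deep Weight Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Navon et al.\ found all linear maps on the weight space of an MLP that commute with permutations of hidden neurons, and implemented them by pooling, broadcasting and dense layers. We remove the assumption of linearity and add the sign and scaling symmetries. We give a basis for the equivariant layers of every polynomial degree. The three original operations, together with entrywise products, implement all of these layers up to degree $2$, and up to degree $6$ under the scaling symmetry of ReLU networks. Both bounds are sharp. For the scaling symmetry we prove three further results. First, for every architecture, the degree needed to generate all polynomial layers is, up to a factor polynomial in the number of weights, the largest least common multiple of integers bounded by the hidden widths. Second, all continuous equivariant layers have an exact normal form on the entire weight space. Third, for inputs with $M$ layers, networks built from layers of degree $M+1$ are universal outside an explicit null set, and degree $M$ does not suffice there.
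\end{abstract}

\section{Introduction}

A model that edits or evaluates a trained network receives the weights of that network as its input. Many weight vectors describe the same function, so the model should be equivariant to the transformations that relate them. Navon et al.\ \cite{navon} laid the foundation for such models. Their main result (Theorem~5.1 there) lists, block by block, the linear layers that are equivariant to neuron permutations, and computes each block by pooling, broadcasting and dense linear maps. Stacks of these layers are called DWSNets.

ReLU networks can also be rescaled neuron by neuron, a symmetry that \cite{navon} leaves for future work. Once it is imposed, almost no linear layers remain: an inner weight matrix can only be multiplied by a constant \cite{tran}. The natural question is therefore: \emph{what are all the equivariant layers, linear or not, and which operations are needed to compute them?}

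\textbf{Our approach.} We treat the weights as edges of a directed graph and polynomial layers as small diagrams mapped into that graph. Symmetries become degree conditions at the vertices of a diagram, and computability by pooling becomes the absence of cycles. Under scaling, diagrams split into paths through the network. The way in which permutations move these paths then determines the degree in which the layers are generated.

\textbf{Contributions.} (1) We give a basis for the equivariant layers of every degree, for permutations alone and combined with signs or scalings. The theorem of \cite{navon} is the case of degree one and permutations alone. (2) We find the exact degrees up to which its implementation statement remains true. (3) For the scaling symmetry, we determine the generating degree up to a polynomial factor, and we characterize all continuous layers. (4) We prove universality of scale-equivariant networks, with a sharp bound on the degree of their layers.

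\section{Previous Work}

Linear permutation-equivariant layers were characterized in \cite{navon,zhou}, extended to general tensors in \cite{unf}, and rederived from Schur's lemma in \cite{sverdlov}. Tran et al.\ \cite{tran} found the linear layers for signs and scalings, and Kalogeropoulos et al.\ \cite{scalegmn} designed message passing networks for these groups. The closest work is by Vo et al.\ \cite{vo}. They point out the difficulty of classifying general polynomial layers, and classify those in the span of certain matrix products of degree at most $M+1$. Dayan et al.\ \cite{dayan} prove that permutation-equivariant networks are universal on weights with distinct biases. They explicitly exclude scale-equivariant networks.

Several of our tools come from other settings. The diagram basis and its proof adapt the basis of Puny et al.\ \cite{puny} for graph polynomials; see also \cite{shay}. For permutations alone, Theorem~\ref{thm:basis} is a direct translation of their argument. The link between trees and message passing goes back to \cite{dvorak}, and twisted lifts are a standard way to detect cycles (compare \cite{roberson}). Path products are the usual scaling invariants \cite{pathsgd,stock}, and the vector $Z$ below is a signed version of the synaptic flow of \cite{tanaka}. Bounding generators through the null cone is a strategy of Hilbert, Popov and Derksen \cite{derksen}, and we use the Brian\c{c}on--Skoda theorem \cite{bs} for that step. Exponential degree lower bounds for other group actions appear in \cite{dm}.

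\section{Preliminaries}

\textbf{Weight spaces.} Fix $M\ge2$ and positive widths $d_0,\dots,d_M$. The weight space $\V$ consists of the tuples $v=[W_m,b_m]_{m\in[M]}$ with $W_m\in\R^{d_m\times d_{m-1}}$ and $b_m\in\R^{d_m}$. We call the $W_m$ and $b_m$ \emph{blocks}, put $N=\dim\V$, and write $\V^c$ for $c$ channels. Layers $1,\dots,M-1$ are \emph{hidden}. The entrywise product is $\odot$.

\textbf{The network graph.} The directed multigraph $\Gamma$ has one vertex for each hidden neuron, and one vertex $*$ that stands for all input and output neurons. Its edge set $E$ is the set of coordinates of $\V$. The weight $(W_m)_{ij}$ leads from neuron $j$ of layer $m-1$ to neuron $i$ of layer $m$, and $(b_m)_i$ leads from $*$ to that neuron. In particular the entries of $b_M$ are loops at $*$. An edge $e$ has tail $e^-$ and head $e^+$. Its \emph{type} records its block and any input or output index. An edge is determined by its type and its ends.

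For a multiset $\alpha$ of edges let $v^\alpha=\prod_{e\in\alpha}v_e$. Walks in $\Gamma$ are directed and may meet $*$ only at their ends. A \emph{path} is a nonempty walk from $*$ to $*$. The paths are exactly the simple directed cycles of $\Gamma$, and each has at most $M$ edges. For a hidden neuron $u$ set
\[
\rho_u=\sum_{\alpha:\,*\to u}|v^\alpha|,\qquad \eta_u=\sum_{\beta:\,u\to *}|v^\beta|,
\]
where the sums run over walks, and set $\rho_*=\eta_*=1$. One forward and one backward pass compute these numbers.

\section{Permutation, Sign and Scaling Symmetries of Neural Networks}

The group $S=S_{d_1}\times\dots\times S_{d_{M-1}}$ permutes the hidden neurons and hence the edges. Its orbits on $E$ are the types, and it acts on $\V$ by $(gv)_{ge}=v_e$. A family of nonzero numbers $t=(t_u)$ with $t_*=1$ acts by
\[
(tv)_e=t_{e^+}\,v_e\,/\,t_{e^-}.
\]
Let $G_\pm$ be generated by $S$ and the families with $t_u=\pm1$. Let $T$ be the group of families with $t_u>0$, and let $G_+$ be generated by $S$ and $T$. The group $G_\pm$ preserves the function of an MLP with odd activation, and $G_+$ preserves that of a ReLU MLP. All groups act on $\V^c$ channel by channel. Output channels can be treated separately, so we describe layers $\V^c\to\V$.

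\section{A Characterization of Nonlinear Invariant and Equivariant Layers for Weight Spaces}

We first describe the polynomial layers and their implementation. The later subsections treat finite generation and continuous layers.

\subsection{Overview and Main Results}

A \emph{diagram} $H$ of degree $k$ has a finite set $U_m$ of vertices for each hidden layer $m$, the vertex $*$, a multiset $E(H)$ of $k$ edges, and one further edge $r$, the \emph{root}. Each edge, including the root, has a type and has its ends in the layers prescribed by that type. Each edge of $E(H)$ also has an input channel. Every hidden vertex must lie on an edge or on the root. Isomorphisms preserve all of these data.

A \emph{labelling} $\phi$ is a family of maps $U_m\to[d_m]$. It sends each edge of $H$ to an edge of $\Gamma$ of the same type. Define
\begin{equation}\label{eq:LH}
L_H(v)_e=\sum_{\phi:\ \phi(r)=e}\ \prod_{a\in E(H)}v_{\phi(a)},
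\end{equation}
where each factor is read from the channel of $a$.

Let $H^*$ be the multigraph formed by $E(H)$ and the \emph{reversed} root. Let $\delta(u)$ be the in-degree minus the out-degree of $u$ in $H^*$. Every diagram is \emph{admissible} for $S$. A diagram is admissible for $G_\pm$ if all $\delta(u)$ are even, and for $G_+$ if all $\delta(u)$ are zero. It \emph{fits} if $|U_m|\le d_m$ for all $m$.

\begin{theorem}[A characterization of polynomial equivariant layers]\label{thm:basis}
Let $G\in\{S,G_\pm,G_+\}$. For all widths and all $k\ge0$, the maps $L_H$, taken over the isomorphism classes of fitting $G$-admissible diagrams of degree $k$, form a basis of the $G$-equivariant homogeneous polynomial maps $\V^c\to\V$ of degree $k$.
\end{theorem}

Each $L_H$ writes into one block and is homogeneous in each input block, which is the nonlinear form of the block matrix structure. A root in $b_M$ gives an invariant layer.

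\textbf{Examples.} Take $k=1$, $G=S$ and hidden widths at least $2$. In each hidden layer met by both the edge and the root, the two either share their vertex or do not. Two types with $s$ common hidden layers thus give $2^s$ parameters. These are the counts of \cite{navon}, for example $2d_0^2$ for $W_1\to W_1$ and $4$ for an inner $W_m\to W_m$. For $G_+$, the cubic layer that writes $(b_{M-1})_i^2(W_M)_{1i}$ into $(b_{M-1})_i$ already lies outside the family of \cite{vo}, whose terms contain at most one bias factor.

\textbf{Implementing the layers.} The \emph{skeleton} of $H$ is the simple undirected graph on its hidden vertices in which two vertices are adjacent if an edge or the root joins them. We call $H$ a \emph{forest} if its skeleton has no cycle. A \emph{forest layer} is a linear combination of maps $L_H$ with $H$ an admissible forest, fitting or not. A \emph{pooling network} is a composition of affine $S$-equivariant layers and of maps that apply one arbitrary function to the channel vector at every edge. DWSNets are pooling networks, also when entrywise products are allowed.

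\begin{theorem}[The reach of pooling and broadcasting]\label{thm:forest}
Let $G\in\{S,G_\pm,G_+\}$. Put $k_G=2$ for $S$ and $G_\pm$, and $k_G=6$ for $G_+$.
\begin{enumerate}
\item[(a)] If $H$ is a forest of degree $k$, then pooling, broadcasting, dense linear maps and entrywise products compute $L_H$ exactly in $O((k+1)N)$ operations.
\item[(b)] Every $G$-equivariant polynomial layer of degree at most $k_G$ is a forest layer. If $M\ge3$ and all hidden widths are at least $4$, some $G$-equivariant layer of degree $k_G+1$ is not a pointwise limit of pooling networks.
\item[(c)] If all hidden widths are at least $2k+2$, a $G$-equivariant polynomial layer of degree at most $k$ is a pointwise limit of pooling networks if and only if it is a forest layer.
\end{enumerate}
\end{theorem}

For $M=2$ every diagram is a forest. Both theorems are proved in Appendix~\ref{app:basis}.

\subsection{Finitely Many Layers Generate All Others}

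The linear layers fit in a finite table. To obtain a finite table for all degrees, we allow invariant coefficients. Let $D(G)$ be the least integer such that every $G$-equivariant polynomial map $\V\to\V$ is a finite sum $\sum_a p_aL_a$, where the $p_a$ are invariant polynomials and the $L_a$ are equivariant polynomial maps of degree at most $D(G)$.

For $S$ and $G_\pm$, a classical argument gives $D(G)<2N^2$. A monomial of degree at least $2N^2$ is divisible by some $v_e^{2N}$. One reduces it using the monic equation $\prod_{e'\in Se}(X^2-v_{e'}^2)=0$ satisfied by $X=v_e$, and averages over the group. With scaling, the answer is governed by the number
\[
Q=\max\{\lcm(q_1,\dots,q_{M-1}):\ 1\le q_m\le d_m\}.
\]

\begin{theorem}[The generating degree]\label{thm:degree}
For every architecture,
\[
MQ-1\ \le\ D(G_+)\ \le\ MN^6Q .
\]
The algebra of $G_+$-invariant polynomials is also generated in degree at most $MN^6Q$.
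\end{theorem}

Suppose that all hidden widths equal $d$. If $(d/2,d]$ contains $M-1$ primes, then $Q\ge(d/2)^{M-1}$, so wide networks need degree exponential in the depth. On the other hand $Q\le\lcm(1,\dots,d)$, so for bounded width the degree is polynomial in the depth, even though the number of paths is exponential.

The proof is in Appendix~\ref{app:degree}. Its main step isolates a weight vector from its permuted copies by descending a chain of subgroups of $S$. The degrees spent along the chain add instead of multiplying, and each step costs $Q$ times a polynomial.

\subsection{Continuous Equivariant Layers}

For the finite groups $S$ and $G_\pm$, averaging shows that polynomial layers are dense among continuous ones on compact sets. This fails for $G_+$. By Theorem~\ref{thm:basis}, every polynomial $G_+$-equivariant layer is also $G_\pm$-equivariant, while the entrywise ReLU is not. A separate description is needed.

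For a hidden neuron $u$ define $Z,I_u,O_u\in\V$, as functions of $v$, by
\[
Z_e=\rho_{e^-}v_e\,\eta_{e^+},\qquad
(I_u)_e=\sgn(v_e)\!\!\sum_{\alpha:\,*\to u,\ e\in\alpha}\!\!|v^\alpha|,\qquad
(O_u)_e=\sgn(v_e)\!\!\sum_{\beta:\,u\to *,\ e\in\beta}\!\!|v^\beta| ,
\]
and let $I_*=O_*=0$. For an edge $r$ put
\[
Y_r(v)=\big(v_r,\ \rho_{r^+}\eta_{r^-},\ \eta_{r^-}I_{r^+},\ \rho_{r^+}O_{r^-}\big)\in\R^2\oplus\V^2 .
\]
These features are continuous in $v$. The group $S$ acts trivially on $\R^2$.

\begin{theorem}[A characterization of continuous equivariant layers]\label{thm:cont}
A map $F:\V\to\V$ is continuous and $G_+$-equivariant if and only if
\[
F(v)_r=\Phi_r\big(Y_r(v),Z(v)\big)\qquad(r\in E,\ v\in\V)
\]
for continuous functions $\Phi_r:(\R^2\oplus\V^2)\times\V\to\R$ that satisfy $\Phi_r(sy,z)=s\,\Phi_r(y,z)$ for $s\ge0$ and $\Phi_{gr}(gy,gz)=\Phi_r(y,z)$ for $g\in S$. The continuous $G_+$-invariant functions are exactly the functions $\Phi\circ Z$ with $\Phi$ continuous and $S$-invariant.
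\end{theorem}

There is no genericity assumption, so pruned networks and disconnected neurons are covered. The proof is in Appendix~\ref{app:cont}.

\subsection{Extension to Other Input Architectures}

In a chain of convolutional layers, the three groups act on feature maps and leave kernel positions fixed. A kernel position therefore plays the role of a channel index in \eqref{eq:LH}, and Theorems~\ref{thm:basis} and~\ref{thm:forest} apply to these groups with the same proofs.

\section{Expressive Power}

The generating degree can be very large, but approximation by deep networks needs much less. A \emph{network of degree $k$} is a map $L_n\circ\relu\circ\dots\circ\relu\circ L_1:\V\to\V$, where the $L_i$ are $G_+$-equivariant polynomial layers of degree at most $k$ with any numbers of channels. It is a \emph{forest network} if all $L_i$ are forest layers. Approximation on a set means uniform approximation on each of its compact subsets.

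Call $v$ \emph{live} if $\rho_u\eta_u>0$ for every hidden neuron $u$. Write $b_u$ for the bias of $u$. Let $\Omega$ be the set of live $v$ for which the numbers $b_u/\rho_u$ are distinct within each hidden layer. This set is open and $G_+$-invariant. Its complement is null, because $b_u/\rho_u$ is strictly increasing in $b_u$ when the other coordinates are nonzero.

\begin{theorem}[Degree $M+1$ is necessary and sufficient]\label{thm:univ}
\leavevmode
\begin{enumerate}
\item[(a)] Let $F$ be a $G_+$-equivariant map from a $G_+$-invariant set of live weights to $\V$. Forest networks of degree $M+1$ approximate $F$ if and only if ReLU DWSNets do.
\item[(b)] Forest networks of degree $M+1$ approximate every continuous $G_+$-equivariant map $\Omega\to\V$.
\item[(c)] If $d_1\ge2$, networks of degree $M$ fail to approximate some such map. If $M\ge3$ and $d_1d_2\ge3$, there is a continuous $G_+$-equivariant map that networks of degree $M-1$ approximate on no nonempty open set.
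\end{enumerate}
\end{theorem}

Thus, on live weights, exact scale equivariance costs no expressive power relative to DWSNets, but it cannot be obtained for free with linear layers and ReLU. The proof is in Appendix~\ref{app:univ}.

\section{Conclusion and Future Work}

The linear layers of \cite{navon} are the first level of a complete hierarchy that also accommodates signs and scalings. We have described this hierarchy, the part of it that pooling can compute, and the degrees needed for generation and for approximation.

\textbf{Limitations.} The bounds in Theorem~\ref{thm:degree} differ by a factor of about $N^6$, which we have not optimized. Theorem~\ref{thm:univ} gives no rates, and it does not decide whether degree $M$ suffices on a smaller open set than $\Omega$. We report no experiments.

\textbf{Future work.} It would be useful to have analogous results for attention layers, where the scalings are replaced by general linear groups.

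\appendix

\section{Proofs of Theorems \ref{thm:basis} and \ref{thm:forest}}\label{app:basis}

\begin{proof}[Proof of Theorem~\ref{thm:basis}]
Let $\mathbf e_r$ be the unit vector of the edge $r$. The monomial maps $v\mapsto v^\alpha\mathbf e_r$ with $|\alpha|=k$ form a basis of all homogeneous maps of degree $k$. The pair $(\alpha,r)$ is a fitting diagram whose vertices are neurons. Conjugating the monomial map by a family $t$ multiplies it by $\prod_u t_u^{\delta(u)}$. So a polynomial map commutes with the signs or scalings in $G$ exactly when all its monomial maps are admissible.

The group $S$ permutes the admissible monomial maps, and hence their orbit sums form a basis of the $G$-equivariant maps. Two pairs lie in one orbit exactly when they are isomorphic as diagrams. The orbit sum of $H$ is a positive multiple of $L_H^{\rm inj}$, the sum \eqref{eq:LH} restricted to injective labellings.

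Grouping labellings by their fibres gives $L_H=\sum_\pi L^{\rm inj}_{H/\pi}$, where $\pi$ runs over the ways of merging vertices within layers. Merging adds the values of $\delta$, so $H/\pi$ is fitting and admissible when $H$ is. All terms other than $L_H^{\rm inj}$ have fewer vertices. The change from $L_H^{\rm inj}$ to $L_H$ is therefore unitriangular.
\end{proof}

The same expansion shows that $L_H$ is equivariant for every admissible $H$, fitting or not.

\begin{lemma}\label{lem:seven}
A $G_+$-admissible diagram that is not a forest has degree at least $7$.
\end{lemma}

\begin{proof}
We show that $H^*$ has at least $8$ edges. Let $C$ be a cycle of the skeleton. Its edges join consecutive layers, so its length is even and at least $4$. For each edge of $C$ choose an edge of $H^*$ with the same ends, choosing the reversed root whenever possible.

A tour of $C$ moves to a lower layer at least twice, while only the reversed root points to a lower layer. So the chosen edges do not form a directed cycle. Hence both chosen edges leave some vertex $u$ of $C$, and both enter some vertex $w$. Since $\delta=0$, two unchosen edges enter $u$ and two leave $w$. This gives $8$ edges, unless $|C|=4$ and an unchosen edge leads from $w$ to $u$.

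In that case $u$ and $w$ lie in consecutive layers, so they are adjacent on $C$, with chosen edge $u\to w$. One of these two opposite edges is the reversed root, and by our rule it is the chosen one. Thus $u$ is in some layer $m$ and $w$ in layer $m-1$. The other chosen edges point upward, so the remaining two vertices of $C$ lie in layers $m+1$ and $m-2$. They cannot be adjacent, a contradiction.
\end{proof}

\begin{lemma}\label{lem:lift}
Let $F=\sum c_{H'}L_{H'}$ be a nonempty sum over pairwise non-isomorphic diagrams, with all $c_{H'}\ne0$. Suppose that none of them is a forest and that each satisfies $2|U_m|\le d_m$ for all $m$. Then $F$ is not a pointwise limit of pooling networks.
\end{lemma}

\begin{proof}
Let $H$ be a diagram in the sum with the most vertices. Reserve two neurons $(u,0),(u,1)$ for each hidden vertex $u$ of $H$, and call the other neurons spare. Let $\epsilon$ assign an element of $\mathbb Z_2$ to each skeleton edge. For adjacent $u,u'$, call $(u,s)$ and $(u',s')$ \emph{matched} if $s+s'=\epsilon_{uu'}$.

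Take one variable $x_a$ for each distinct edge $a\in E(H)$. Define $v^\epsilon$ by placing $x_a$, in the channel of $a$, on every edge of the type of $a$ whose ends lie over those of $a$ and, if both are hidden, are matched. All other coordinates are zero.

The \emph{colour} of an edge of $\Gamma$ consists of its type, the vertices of $H$ under its hidden ends (or the word ``spare''), and whether its ends are matched. We claim that on input $v^\epsilon$, every channel of a pooling network is a function of the colour, and that this function does not depend on $\epsilon$. This holds for the input, and maps applied edge by edge preserve it. By the cases $k\le1$ of Theorem~\ref{thm:basis}, the output of an affine layer at $e$ combines a constant, the channels at $e$, sums over the edges of one type at a hidden end of $e$, and sums over a whole type. The coefficients depend only on the type of $e$. The multiset of colours in each sum depends only on the colour of $e$, because each of two neurons over $u$ is matched to exactly one over an adjacent $u'$. This proves the claim.

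Let $e^\epsilon$ be an edge of the root's type over the root. Take one of its hidden ends, if there is any, of the form $(u,0)$, and the other, if hidden, matched to it. Its colour does not depend on $\epsilon$. If $F$ were a limit of pooling networks, the polynomial $F(v^\epsilon)_{e^\epsilon}$ in the variables $x_a$ would not depend on $\epsilon$.

Consider its coefficient of $\prod_{a\in E(H)}x_a$. A labelling of $H'$ that contributes to it uses no spare neuron. It projects to a map $H'\to H$ that takes root to root and $E(H')$ onto $E(H)$ with multiplicities. This map is onto on vertices, so it is an isomorphism by the choice of $H$. The coefficient is thus $c_H$ times the number of contributing labellings of $H$. Each of them gives a solution of $s_u+s_{u'}=\epsilon_{uu'}$ on all skeleton edges. For $\epsilon=0$, the labelling $u\mapsto(u,0)$ contributes. If $\epsilon$ is the indicator of one edge on a cycle, there is no solution. So the coefficient depends on $\epsilon$.
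\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:forest}]
(a) Attach to each hidden vertex the entrywise product of the vectors given by its edges to and from $*$. These are biases, columns of $W_1$ and rows of $W_M$. Attach to each skeleton edge the entrywise product of the matrices on it. Empty products are all ones, and loops at $*$ give scalar factors.

As long as some hidden vertex is not an end of the root, one such vertex $u$ has degree at most one. If $u$ is isolated, pool its vector into a scalar factor. Otherwise broadcast its vector, multiply by the incident matrix, pool over $u$, and multiply the result into the neighbour's vector. Then delete $u$. At the end, broadcast the remaining factors to the type of the root and multiply them. There are $O(k+1)$ steps, each of cost $O(N)$.

(b) A skeleton cycle has at least four edges, so it forces $k\ge3$. Together with Lemma~\ref{lem:seven} and Theorem~\ref{thm:basis}, this proves the first statement. For the second, write $W=W_{M-1}$, $p=b_{M-2}$, and $q$ for the first row of $W_M$. Consider the layers that write
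\[
\sum_{i',j'}W_{ij'}W_{i'j'}W_{i'j}\qquad\text{and}\qquad
\sum_{i',j'}W_{ij'}\,p_{j'}^2\,W_{i'j'}\,q_{i'}^2\,W_{i'j}
\]
into $(W_{M-1})_{ij}$. The first has degree $3$ and is admissible for $S$ and $G_\pm$. The second has degree $7$ and is admissible for $G_+$. Both skeletons are $4$-cycles with two vertices in each of two layers, so Lemma~\ref{lem:lift} applies.

(c) Forest layers are pooling networks by (a). Conversely, expand a limit of pooling networks in the basis and subtract its forest terms. The remainder is again such a limit. A diagram of degree at most $k$ has at most $k+1$ vertices per layer, so the remainder is zero by Lemma~\ref{lem:lift}.
\end{proof}

\section{Two Facts About Scaling}

Both lemmas are standard facts about flows and potentials in directed graphs.

\begin{lemma}\label{lem:flow}
If $H$ is $G_+$-admissible, then $H^*$ is a union of edge-disjoint simple directed cycles. The cycle through the reversed root has at most $M+1$ other edges. All other cycles are paths from $*$ to $*$.
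\end{lemma}

\begin{proof}
In-degrees equal out-degrees in $H^*$, which gives the decomposition. Among edges between hidden vertices, only the reversed root points downward. So every other cycle passes through $*$. Let the root lie in $W_m$ or $b_m$. If its cycle avoids $*$, the rest of the cycle is one edge parallel to the root. Otherwise it consists of at most $M-m+1$ edges from $r^-$ to $*$, followed by at most $m$ edges from $*$ to $r^+$.
\end{proof}

\begin{lemma}\label{lem:scale}
Let positive families $t$ act by $(tx)_e=t_{e^+}x_e/t_{e^-}$ on the edge weights of any finite directed multigraph. Below, $\gamma$ ranges over its simple directed cycles.
\begin{enumerate}
\item[(a)] If $x$ is complex, $B\ge1$ and all $|x^\gamma|\le B$, then $\|tx\|_\infty\le B$ for some $t$.
\item[(b)] Let $x,x'$ be real with $|x^\gamma|=|x'^\gamma|$ for all $\gamma$. Suppose that their signs agree on each edge of each $\gamma$ with $x^\gamma\neq0$. Then the closures of their orbits meet.
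\end{enumerate}
\end{lemma}

Constant families act trivially, so we may always normalize $t_*=1$.

\begin{proof}
In this proof, walks are arbitrary directed walks.

(a) Let $1/t_u$ be the maximum of $\prod(|x_e|/B)$ over walks ending at $u$, including the empty walk. The maximum exists because each cycle contributes a factor of at most $1$. Appending $e$ to a walk gives $|x_e|/(Bt_{e^-})\le1/t_{e^+}$.

(b) Number the strongly connected components of the support of $x$ in topological order, and let $h(u)$ be the number of the component of $u$. Apply $t_u=\varepsilon^{h(u)}$ and let $\varepsilon\to0$. The limit $x^\circ$ keeps exactly the edges on nonzero cycles. The limit $x'^\circ$ has the same support and signs. On this support the ratios $x'_e/x_e$ are positive and have product $1$ along every closed walk. In each component, let $t_u$ be their product along a walk from a base vertex to $u$. Appending a fixed return walk shows that $t_u$ is well defined. Then $tx^\circ=x'^\circ$.
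\end{proof}

\section{Proof of Theorem \ref{thm:degree}}\label{app:degree}

Polynomial identities on $\V$ extend to $\C^E$. A \emph{path polynomial of order at most $s$} is a complex polynomial of degree at most $s$ in the monomials $v^\gamma$, where $\gamma$ ranges over the paths of $\Gamma$. Note that $(g^{-1}x)^\gamma=x^{g\gamma}$ for $g\in S$.

\begin{lemma}[Descent]\label{lem:descent}
Let $x\in\C^E$, and let $K\le S$ preserve the support of $x$. Suppose that $x^{g\gamma}\ne x^\gamma$ for some $g\in K$ and some path $\gamma$. Then there are a proper subgroup $K'<K$ and a path polynomial $f$ of order at most $N^3Q$ such that $f(x)\ne0$ and $f(g^{-1}x)=0$ for all $g\in K\setminus K'$.
\end{lemma}

\begin{proof}
The path $\gamma=(e_1,\dots,e_n)$ lies in the support, since otherwise all $x^{g\gamma}$ would vanish. For $0\le l\le n$, an \emph{$l$-strand} is a walk $(a_1,\dots,a_l)$ from $*$ with $a_i\in Ke_i$ for all $i$. Strands lie in the support. The group $K$ permutes the $l$-strands and is transitive on their endpoints.

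Let $K_l$ consist of those $g\in K$ for which $x^{g\alpha}/x^\alpha$ depends only on the endpoint $u$ of the $l$-strand $\alpha$. Denote this ratio by $\lambda_u(g)$. The set $K_l$ is a subgroup, and
\begin{equation}\label{eq:cocycle}
\lambda_u(gh)=\lambda_{hu}(g)\,\lambda_u(h)\qquad(g,h\in K_l).
\end{equation}
Clearly $K_0=K$.

\emph{Claim: if $K_l=K$, there is a group $\Lambda\le\C^\times$ of order at most $Q$ such that, for every endpoint $u$, the coset $\lambda_u(g)\Lambda$ depends only on $gu$.}

By \eqref{eq:cocycle}, $\lambda_u$ is a character of the stabilizer of $u$ in $K$. Its image $\Lambda$ is cyclic, generated by some $\lambda_u(g)$ with $gu=u$. Take an $l$-strand ending at $u$, and let $p$ be the least common multiple of the lengths of the $g$-cycles through its hidden vertices. The strand meets each hidden layer at most once, so $p\le Q$. The element $g^p$ fixes the strand, so $\lambda_u(g)^p=1$ and $|\Lambda|\le Q$. Next, \eqref{eq:cocycle} gives $\lambda_{hu}(hgh^{-1})=\lambda_u(g)$ whenever $gu=u$. By transitivity, $\Lambda$ is the same for all endpoints. Finally, $\lambda_u(gh)=\lambda_u(g)\lambda_u(h)$ whenever $hu=u$. The claim follows.

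\emph{Case 1: $K_n=K$.} All $n$-strands end at $*$. So $x^{g\gamma}=\lambda_*(g)x^\gamma$ for a nontrivial character $\lambda_*$ of $K$ with image $\Lambda$. Take $K'=\ker\lambda_*$ and $f=\prod_{\lambda\in\Lambda\setminus\{1\}}(v^\gamma-\lambda x^\gamma)$.

\emph{Case 2: $K_{l-1}=K\ne K_l$ for some $l$.} Take $K'=K_l$, and let $\lambda$ and $\Lambda$ refer to $(l-1)$-strands. For every $l$-strand $\alpha$ with last edge $a$,
\[
x^{g\alpha}/x^\alpha=\theta_a(g):=\lambda_{a^-}(g)\,x_{ga}/x_a .
\]
Among the edges of $Ke_l$ with a given head select one, and write $a'$ for the selected edge with the same head as $a$. Then $g\in K_l$ if and only if $\theta_a(g)=\theta_{a'}(g)$ for all $a\in Ke_l$.

For each $a\in Ke_l$ take $l$-strands ending with $a$ and with $a'$. Extend them by one common walk in the support, empty if $l=n$, to paths $\gamma_a$ and $\gamma'_a$. Pieces of translates of $\gamma$ supply all these walks. Put
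\[
\psi_a(g)=x^{g\gamma_a}/x^{g\gamma'_a}=\psi_a(1)\,\theta_a(g)/\theta_{a'}(g).
\]
By the claim, the coset $\psi_a(g)\Lambda$ depends only on the pair $(ga,ga')$. So $\psi_a$ takes at most $N^2Q$ values on $K$. Define
\[
f=\prod_{a\in Ke_l}\ \prod_{\mu\in\psi_a(K)\setminus\{\psi_a(1)\}}\big(v^{\gamma_a}-\mu\,v^{\gamma'_a}\big).
\]
Its order is at most $N^3Q$. For $g\in K$ we have $f(g^{-1}x)\ne0$ exactly when $\psi_a(g)=\psi_a(1)$ for all $a$, that is, when $g\in K_l$.
\end{proof}

Put $\sigma=N^5Q-1$. Let $f_1,\dots,f_s$ be all the polynomials $\sum_{g\in S}v^{g\alpha}$, where $\alpha$ is a union, with multiplicities, of between $1$ and $\sigma$ paths. They are real, homogeneous and $G_+$-invariant, and their degrees lie between $1$ and $M\sigma$.

\begin{lemma}[Null cone]\label{lem:null}
If $x\in\C^E$ and $x^\gamma\ne0$ for some path $\gamma$, then $f_a(x)\ne0$ for some $a$.
\end{lemma}

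\begin{proof}
Set to zero all coordinates that lie on no path with nonzero product. This changes no path monomial. Let $h_0$ be the product of the monomials of at most $N$ paths whose union is the support. Then $h_0(g^{-1}x)\ne0$ exactly when $g$ lies in the stabilizer of the support.

Starting from this stabilizer, apply Lemma~\ref{lem:descent} repeatedly. After at most $\log_2|S|\le(N-1)^2$ steps we reach a subgroup $K$ with $x^{g\gamma}=x^\gamma$ for all $g\in K$ and all paths $\gamma$. Let $h$ be the product of $h_0$ and the polynomials obtained on the way. It has no constant term, and its order is at most $N+(N-1)^2N^3Q\le\sigma$. Moreover $h(g^{-1}x)$ equals $h(x)\neq0$ for $g\in K$ and vanishes for all other $g\in S$. Hence $\sum_{g\in S}h(g^{-1}v)$ is a linear combination of the $f_a$ that is nonzero at $x$.
\end{proof}

We use the Brian\c{c}on--Skoda theorem \cite{bs} in the following form. \emph{If $h,f_1,\dots,f_s$ are holomorphic germs at $0\in\C^N$ and $|h|\le B\max_a|f_a|^N$ near $0$ for a constant $B$, then $h=\sum_af_ah_a$ for some holomorphic germs $h_a$.}

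\begin{proof}[Proof of the upper bound]
Let $\mu(v)=\max_\gamma|v^\gamma|$, the maximum being over paths. By Lemma~\ref{lem:null}, $\max_a|f_a|\ge\varepsilon>0$ on the compact set $\{v\in\C^E:\mu(v)=1,\ \|v\|_\infty\le1\}$. By Lemma~\ref{lem:scale}(a) and invariance, the same bound holds whenever $\mu(v)=1$. Every path has exactly one edge in $(W_M,b_M)$. If $0<\mu(v)\le1$, dividing these two blocks by $\mu(v)$ therefore shows that
\begin{equation}\label{eq:loj}
\max_a|f_a(v)|\ge\varepsilon\,\mu(v)^\sigma .
\end{equation}
This is trivial if $\mu(v)=0$.

Let $v^\alpha\mathbf e_r$ be an admissible monomial map of degree greater than $MN^6Q$. Its degree exceeds $M+1+M(N\sigma-1)$. By Lemma~\ref{lem:flow}, $v^\alpha$ is divisible by a product of $N\sigma$ path monomials. By \eqref{eq:loj}, $|v^\alpha|\le\varepsilon^{-N}\max_a|f_a(v)|^N$ for $\|v\|_\infty\le1$. Hence $v^\alpha=\sum_af_ah_a$ with holomorphic germs $h_a$.

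In each $h_a$ keep only the monomials of degree $|\alpha|-\deg f_a$ on which $T$ acts as it does on $v^\alpha$, and take real parts of their coefficients. The identity remains true. Summing over $S$ gives
\[
\sum_{g\in S}v^{g\alpha}\mathbf e_{gr}=\sum_af_a(v)\sum_{g\in S}h_a(g^{-1}v)\,\mathbf e_{gr}.
\]
The inner sums on the right are $G_+$-equivariant and have smaller degree. The sums on the left span the equivariant maps of degree $|\alpha|$. Induction on the degree gives $D(G_+)\le MN^6Q$. Taking $r$ in $b_M$ gives the statement on invariants.
\end{proof}

\begin{proof}[Proof of the lower bound]
Choose $q_m\le d_m$ with $\lcm(q_1,\dots,q_{M-1})=Q$. Write $W^{\circ Q}$ for the entrywise power. Let $F$ be zero outside the block $b_{M-1}$, and in that block let
\[
F(v)_i=(W_M)_{1i}^{\,Q-1}\,\big(W_{M-1}^{\circ Q}\cdots W_1^{\circ Q}\big)_{i1}.
\]
This is $L_H$ for a $G_+$-admissible diagram of degree $MQ-1$.

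Suppose that $F=\sum_ap_aL_a$ with invariant $p_a$ and equivariant $L_a$ of smaller degree. Split all factors into parts that are homogeneous in each block, and keep the products with the same block degrees as $F$. Each remaining $p_a$ is a nonconstant invariant that involves no bias and has some degree $n\le Q-1$ in $W_M$. Its monomials are products of path monomials. So it has degree $n$ in every $W_m$, and $n\ge1$. In particular, $q_m$ does not divide $n$ for some $m$.

Put $q_0=q_M=1$ and $\zeta_m=\exp(2\pi\sqrt{-1}/q_m)$. Define $x\in\C^E$ by $(W_m)_{ij}=\zeta_m^{\,i}$ for $i\le q_m$ and $j\le q_{m-1}$, with all other coordinates zero. A cyclic shift of the first $q_m$ neurons of layer $m$ multiplies the block $W_m$ of $x$ by $\zeta_m$ and fixes the other blocks. Thus $p_a(x)=\zeta_m^np_a(x)$ for all hidden $m$, which forces $p_a(x)=0$. Hence $F(x)=0$. But $F(x)_1=\prod_{m=1}^{M-2}q_m\ne0$.
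\end{proof}

\section{Proof of Theorem \ref{thm:cont}}\label{app:cont}

For $t\in T$ and $g\in S$ we have
\[
Z(tv)=Z(v),\quad Y_r(tv)=\frac{t_{r^+}}{t_{r^-}}Y_r(v),\quad Z(gv)=gZ(v),\quad Y_{gr}(gv)=gY_r(v).
\]
So every map of the stated form is continuous and equivariant.

Conversely, let $F$ be continuous and equivariant, and fix $r$. Add to $\Gamma$ an edge from $r^+$ to $r^-$ with weight $s\ge0$. The maps
\[
\Theta(v,s)=\big(sY_r(v),Z(v)\big),\qquad \widehat F(v,s)=sF(v)_r
\]
are continuous and $T$-invariant on $\V\times[0,\infty)$.

\textbf{$\Theta$ determines the cycles.} We show that the absolute product on each simple cycle of the enlarged graph is at most $\|\Theta\|_\infty$ and is determined by $\Theta$. If the product is nonzero, the signs of the edges of the cycle are determined too.

For a path $\gamma$ we have $|v^\gamma|\le|Z_e|$ for all $e\in\gamma$. Also $v^\gamma\ne0$ exactly when all these $Z_e$ are nonzero. In that case they have the signs of the $v_e$, and
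\[
|v^\gamma|=\prod_{e\in\gamma}|Z_e|\Big/\prod_{u\in\gamma\text{ hidden}}\rho_u\eta_u,\qquad\text{where}\quad \rho_u\eta_u=\sum_{e^+=u}|Z_e| .
\]

A cycle through the new edge has product $sv_r$, which is a coordinate of $\Theta$, or $sv^\beta v^\alpha$. Here $\beta$ is a walk from $r^-$ to $*$, empty if $r^-=*$, and $\alpha$ is a walk from $*$ to $r^+$, empty if $r^+=*$. We have $|sv^\beta v^\alpha|\le y:=s\rho_{r^+}\eta_{r^-}$, and $y$ is a coordinate of $\Theta$. Suppose that $y>0$. Then $\Theta$ determines $J=I_{r^+}/\rho_{r^+}$. We have $v^\alpha\ne0$ exactly when $J_e\ne0$ for all $e\in\alpha$. In that case $J$ gives the signs on $\alpha$, and
\[
\frac{|v^\alpha|}{\rho_{r^+}}=\prod_{e\in\alpha}\frac{\rho_{e^-}|v_e|}{\rho_{e^+}}=\prod_{e\in\alpha}\frac{|J_e|}{\sum_{a:\,a^+=e^+}|J_a|}.
\]
In the same way $O_{r^-}/\eta_{r^-}$ determines $|v^\beta|/\eta_{r^-}$ and, if this is nonzero, the signs on $\beta$. Multiplying the two ratios by $y$ gives $|sv^\beta v^\alpha|$.

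\textbf{Factorization.} By Lemma~\ref{lem:scale}(b), $\widehat F$ is constant on the fibres of $\Theta$. So $\widehat F=\Psi\circ\Theta$ for a function $\Psi$ on the image $\Sigma$ of $\Theta$. Suppose that $\Theta(x_n)\to\theta$. By Lemma~\ref{lem:scale}(a), we can rescale the $x_n$ to a bounded sequence. Every subsequence then has a further subsequence converging to some $x$. For such a limit, $\Theta(x)=\theta$, and $\widehat F(x_n)\to\Psi(\theta)$ along that subsequence. Hence $\Sigma$ is closed and $\Psi$ is continuous.

\textbf{Extension.} Replacing $s$ by $\lambda s$ shows that $(\lambda y,z)\in\Sigma$ and $\Psi(\lambda y,z)=\lambda\Psi(y,z)$ for all $(y,z)\in\Sigma$ and $\lambda\ge0$. Extend $\Psi$ continuously by Tietze's theorem. Put $\Phi_r(y,z)=\|y\|\,\Psi(y/\|y\|,z)$ and $\Phi_r(0,z)=0$. This function is continuous and homogeneous in $y$, and it agrees with $\Psi$ on $\Sigma$. Taking $s=1$ gives the required formula. Finally, replace $\Phi_r(y,z)$ by $|S|^{-1}\sum_g\Phi_{gr}(gy,gz)$. This enforces the symmetry condition and keeps the formula, because $F(gv)_{gr}=F(v)_r$.

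An invariant function is an equivariant map into one coordinate $r$ of $b_M$. There $Y_r=(Z_r,1,0,0)$ is a function of $Z$, which gives the last statement. \qed

\section{Proof of Theorem \ref{thm:univ}}\label{app:univ}

For live $v$ put $\kappa(v)_e=\rho_{e^+}/\rho_{e^-}$ and $\nu(v)_e=v_e/\kappa(v)_e$. Then $v$ is the rescaling of $\nu(v)$ by $t=\rho$. So every $G_+$-equivariant $F$ satisfies
\begin{equation}\label{eq:gauge}
F(v)=\kappa(v)\odot F(\nu(v)).
\end{equation}

\begin{lemma}\label{lem:sim}
Let $\mathcal N$ be a ReLU DWSNet and $\mathcal K$ a compact set of live weights. Forest networks of degree $M+1$ approximate $v\mapsto\kappa(v)\odot\mathcal N(\nu(v))$ uniformly on $\mathcal K$.
\end{lemma}

\begin{proof}
Since $x=\relu(x)-\relu(-x)$ and $|x|=\relu(x)+\relu(-x)$, we may compose layers directly, carry channels along, and use $|v|$.

\emph{Approximating $\kappa$.} The recursion $\rho_u=\sum_{e^+=u}|v_e|\rho_{e^-}$ computes $\rho$ in the bias blocks by layers of degree at most $2$. This gives $\kappa_e$ whenever $e^-=*$. For $u$ in hidden layer $m$, the number $\eta_u$ is an entry of $\mathbf 1^T|W_M|\cdots|W_{m+1}|$. In a diagram it is a chain of $M-m\le M-1$ edges attached at $u$.

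On the edges with hidden tail, a forest layer of degree at most $M$ thus writes $\rho_{e^+}\eta_{e^-}$. A forest layer of degree at most $M+1$ multiplies any channel on these edges by $z_e=\rho_{e^-}\eta_{e^-}$. So we can compute $\rho_{e^+}\eta_{e^-}\,p(z_e)$ for every polynomial $p$. On $\mathcal K$ the $z_e$ lie in a compact subset of $(0,\infty)$. Taking $p(z)$ close to $1/z$ approximates $\kappa$.

\emph{Simulating $\mathcal N$.} Suppose first that a channel holds $\kappa$ exactly. We store each channel $y$ of $\mathcal N$ as $\kappa\odot y$. The input $v=\kappa\odot\nu(v)$ already has this form. ReLU and channel mixing within a type commute with multiplication by $\kappa>0$. A constant on a type is stored as a multiple of $\kappa$ on that type.

By Theorem~\ref{thm:basis} with $k=1$, every linear $S$-equivariant layer is a sum of compositions of such channel mixings, dense maps on $b_M$ (where $\kappa=1$), and the pooling and broadcasting moves below. Indeed, an edge and a root that share one vertex communicate through its bias, and those that share none communicate through biases and $b_M$. To carry out a move on stored channels, multiply each summand by the value of $\kappa$ at the target divided by its value at the source:
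\[
\begin{array}{c|cccccc}
\text{move}& e\to b_{e^+}& b_{e^+}\to e& e\to b_{e^-}& b_{e^-}\to e& b_u\to b_M& b_M\to b_u\\\hline
\text{factor}&\rho_{e^-}&1/\rho_{e^-}&\rho_{e^-}^2/\rho_{e^+}&\kappa_e/\rho_{e^-}&1/\rho_u&\rho_u
\end{array}
\]
For $u$ in hidden layer $m$, the number $\rho_u$ is the value of $\kappa$ at the bias of $u$. The number $1/\rho_u$ is the average of $\kappa^\beta$ over the walks $\beta$ from $u$ to $*$, because each of these products telescopes. This is a chain of degree $M-m$. In the third column, $e^+$ is $*$ or lies in a layer $m\ge2$. So every factor has degree at most $M$ in $\kappa$, and every move is an admissible forest layer of degree at most $M+1$.

The simulation is a fixed continuous function of the channels $(v,\kappa)$. Replacing $\kappa$ by a sufficiently good approximation proves the lemma.
\end{proof}

\begin{proof}[Proof of (a)]
Suppose that DWSNets approximate $F$, and let $\mathcal K$ be a compact subset of its domain. Then $\nu(\mathcal K)$ is also a compact subset of the domain. Approximate $F$ on it, and apply \eqref{eq:gauge} and Lemma~\ref{lem:sim}. Conversely, by Theorem~\ref{thm:forest}(a) a forest network is composed of affine $S$-equivariant layers, ReLUs and entrywise products. A ReLU MLP acting on channels approximates a product on compact sets, so DWSNets approximate the network.
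\end{proof}

\begin{proof}[Proof of (b)]
Let $\mathcal K\subset\Omega$ be compact. On the compact set $\mathcal K'=S\nu(\mathcal K)\subset\Omega$, the biases are distinct within each hidden layer. By \eqref{eq:gauge} and Lemma~\ref{lem:sim}, it suffices to approximate $F$ on $\mathcal K'$ by DWSNets. That is the universality theorem of \cite{dayan}, and we include a short argument for it.

For each type, Vandermonde interpolation gives unique coefficients with
\[
F(v)_e=\sum_{p,q}\lambda_{pq}(v)\,b_{e^+}^{\,p}b_{e^-}^{\,q}
\]
for all $e$ of that type. Each exponent is less than the width of its layer, and a factor at $*$ is omitted. The $\lambda_{pq}$ are continuous, and they are $S$-invariant by uniqueness.

The moments $\sum_e v_eb_{e^+}^{\,p}b_{e^-}^{\,q}$, summed over one type and taken for all $p,q\ge0$, separate the $S$-orbits in $\mathcal K'$. They include all power sums of the biases in each layer, and once the biases are aligned they determine the weights by Vandermonde inversion. By the Stone--Weierstrass theorem on $\mathcal K'/S$, polynomials in the moments approximate each $\lambda_{pq}$. The resulting approximation of $F$ uses only affine $S$-equivariant layers and entrywise products, so DWSNets approximate it.
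\end{proof}

\begin{proof}[Proof of (c)]
Let $H$ be a $G_+$-admissible diagram of degree $k$ with root in $W_2$, and let $u$ be the tail of the root. Decompose $H^*$ as in Lemma~\ref{lem:flow}.

Suppose that $k\le M$. An edge of $E(H)$ entering $u$ cannot lie on the cycle through the reversed root, since that cycle is simple. It would lie on a path through layer $1$, which has $M$ edges. The root's cycle contains a further edge of $E(H)$, so $k\ge M+1$. Hence $u$ meets only edges in $W_2$.

By \eqref{eq:LH}, if columns $1$ and $2$ of $W_2$ agree in every input channel of a layer of degree at most $M$, they agree in every output channel. ReLU preserves this property as well. Let $v$ have all matrix entries equal to $1$ and distinct positive biases. Then $v\in\Omega$, because within a hidden layer $b_u/\rho_u=b_u/(b_u+R)$ with a common $R>0$. The map that writes $v_e\,b_{e^-}/\rho_{e^-}$ on the edges $e$ of $W_2$, and zero elsewhere, is continuous and equivariant on $\Omega$. At $v$ its first two columns differ, so networks of degree $M$ do not approximate it.

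Now suppose that $M\ge3$ and $k\le M-1$. If the root's cycle passed through $*$, it would contain at least $M$ edges of $E(H)$. So it contains just one, parallel to the root. The other cycles have at most $M-2$ edges, and therefore avoid layers $1$ and $2$. Hence $L_H$ multiplies a channel of $W_2$ by a scalar that depends on the input. By induction, the $W_2$ block of every channel of a network of degree $M-1$ lies in the span of the matrices $\relu(W_2)$ and $\relu(-W_2)$ of the input.

Consider the continuous equivariant map $F(v)_e=v_e|Z_e|$. For $e$ in $W_2$, the factors $\rho_{e^-}$ and $\eta_{e^+}$ do not involve $W_2$. So every nonempty open set contains a $v$ with no zero coordinate at which the $|Z_e|$ are distinct on $W_2$. Since $d_1d_2\ge3$, two entries of $W_2$ have the same sign, and $F$ multiplies them by different numbers. The $W_2$ block of $F(v)$ is thus at positive distance from that span.
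\end{proof}

\end{document}
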